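# Sharp Performance Bounds for First-Come-First-Matched Bipartite Matching Models with a Given Density

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stochastic bipartite matching model under the first-come-first-matched policy, for which Comte and Dorsman gave recursive formulas for the normalization constant and the mean waiting time. We determine how far these two metrics can be improved by choosing the compatibility graph and the arrival probabilities. Let $p$ be the probability that an incoming customer and an incoming server are compatible. Every stable model is empty with probability at most $\prod_{j\ge1}(1-(1-p)^j)$, and its mean waiting time is at least $(\ln 2-o(1))/p$ as $p\to0$, uniformly over all graphs and arrival probabilities. Large random graphs show that neither the product nor the constant $\ln 2$ can be improved. We also construct graphs on which a greedy policy with priorities achieves a constant strictly below $\ln 2$.

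## 1 Introduction

In a stochastic bipartite matching model, customers and servers arrive in pairs and wait for a compatible partner. Compatibility is described by a graph on their classes. Under the first-come-first-matched (FCFM) policy, the model goes back to Caldentey, Kaplan, and Weiss [6], and its stationary distribution has a product form [1, 2]. Comte and Dorsman [7] turned this product form into recursions for the probability $\pi(\varnothing)$ that the system is empty and for the mean waiting time $L$.

These recursions evaluate a given model. We ask for the best values that they can return. Since nobody waits in a complete bipartite graph, we fix the *density* $p$, which is the probability that a random customer and a random server are compatible. The number of classes, the graph, and the arrival probabilities are otherwise free.

A benchmark comes from models without classes, in which each pair of items is compatible independently with probability $p$. There, the values $(\ln2)/p$ and $\prod_j(1-(1-p)^j)$ appear in [3] and [4], respectively. A structured graph might be expected to do better: its waiting items could have almost disjoint neighborhoods, or larger neighborhoods than average, and so capture more arrivals. We show that this does not help under FCFM. Our results are as follows.

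- Every stable FCFM model satisfies $\pi(\varnothing)\le\prod_{j\ge1}(1-(1-p)^j)$ (Theorem 2).
- Every stable FCFM model with $p\le\frac12$ satisfies $L\ge(\ln2)/p-11p^{-2/3}\ln(1/p)$ (Theorem 3). This is our main result.
- The first bound is sharp for every $p$, and the leading term of the second is sharp as $p\to0$ (Corollary 1).
- There is a constant $\gamma<\ln2$ such that another greedy policy achieves $L\le\gamma/p$ on suitable graphs of arbitrarily small density (Theorem 4). The main result therefore cannot follow from an argument that ignores the policy.

Section 2 recalls the model. Section 3 proves the bounds and discusses related work, and Section 4 gives the examples. Two longer proofs are in the appendix.

## 2 Model and preliminary results

### 2.1 Model and notation

**Compatibility graph.** We are given a connected bipartite graph on a finite set $\mathcal I$ of customer classes and a finite set $\mathcal K$ of server classes. We write $i\sim k$ if $i\in\mathcal I$ and $k\in\mathcal K$ are adjacent. The set of neighbors of $\mathcal A$ is denoted by $\mathcal K(\mathcal A)$ if $\mathcal A\subseteq\mathcal I$, and by $\mathcal I(\mathcal A)$ if $\mathcal A\subseteq\mathcal K$.

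**Arrivals and policy.** Each slot brings a customer, of class $i$ with probability $\lambda_i>0$, and a server, of class $k$ with probability $\mu_k>0$. All these classes are independent. Under FCFM, each incoming item leaves with the oldest compatible waiting item, if there is one. If neither finds a partner and they are compatible, they leave together. Any remaining incoming item joins its queue. The system starts empty, so the two queues always have the same length.

**Density.** We let
$$p=\sum_{i\sim k}\lambda_i\mu_k,\qquad q=1-p,\qquad (q)_n=\prod_{j=1}^n(1-q^j),\quad 0\le n\le\infty .$$

### 2.2 Stability conditions and stationary distribution

The state $(c,d)$ lists the classes of the waiting customers and servers, oldest first. The state space $\Pi$ consists of the pairs $(c,d)\in\mathcal I^n\times\mathcal K^n$, $n\ge0$, such that $c_a\nsim d_b$ for all $a,b$. The following result is from [1, 2]; see [7, Theorem 1].

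**Theorem 1.** *The FCFM model is stable if and only if $\lambda(\mathcal A)<\mu(\mathcal K(\mathcal A))$ for every non-empty $\mathcal A\subsetneq\mathcal I$. Its stationary distribution is then $\pi=\Phi/Z$, where*
$$\Phi(c,d)=\prod_{j=1}^n\frac{\lambda_{c_j}}{\mu(\mathcal K(\{c_1,\dots,c_j\}))}\,\frac{\mu_{d_j}}{\lambda(\mathcal I(\{d_1,\dots,d_j\}))},\qquad Z=\sum_{(c,d)\in\Pi}\Phi(c,d).\tag{1}$$

Let $N$ be the stationary queue length and $Z_n$ the sum of $\Phi$ over states of length $n$. Then $\mathbb P(N=n)=Z_n/Z$ and $\pi(\varnothing)=1/Z$. By Little's law, $L=\mathbb E N$ is the mean waiting time of customers, and also that of servers.

**Remark 1.** An elementary bound holds for every non-anticipating policy in a stationary regime with finite mean queue length. Let $r_{ik}$ be the matching rates, and let $L_i$ and $L_k$ be the mean numbers of waiting items of each class. Counting each match when its later item arrives gives $r_{ik}\le\lambda_i\mu_k+L_i\mu_k+\lambda_iL_k$. By the Cauchy–Schwarz inequality,
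$$\frac1p\le\sum_{i\sim k}\frac{r_{ik}^2}{\lambda_i\mu_k}\le\sum_{i\sim k}r_{ik}\Big(1+\frac{L_i}{\lambda_i}+\frac{L_k}{\mu_k}\Big)=1+2L .$$
Hence $L\ge(1-p)/(2p)$.

## 3 Performance bounds by state refinement

Throughout this section, the policy is FCFM and the model is stable.

### 3.1 Refinement of the state space

**Words.** A *word* is a finite sequence of letters from $\mathcal I\cup\mathcal K$. Its *weight* is the product of the arrival probabilities of its letters. It is *admissible* if no customer letter occurs anywhere before a compatible server letter. A *core* is an admissible word that is empty, or begins with a customer and ends with a server.

Move a cut through a core from left to right. The number of customers on its left minus the number of servers on its right increases by one at each step. These two numbers are therefore equal at exactly one cut. We call their common value the *size* of the core.

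**Lemma 1.** *The cores of size $n$ have total weight $Z_n$.*

*Proof.* Only the empty core has size zero. A core of size $n\ge1$ can be written uniquely as
$$c_1u_1\,c_2u_2\cdots c_nu_n\;\big|\;v_nd_n\cdots v_2d_2\,v_1d_1,$$
where the $c_j$ are customer letters, the $d_j$ are server letters, the $u_j$ are server words, and the $v_j$ are customer words. Such a word is admissible if and only if $(c,d)\in\Pi$, each $u_j$ avoids $\mathcal K(\{c_1,\dots,c_j\})$, and each $v_j$ avoids $\mathcal I(\{d_1,\dots,d_j\})$. Summing the geometric series over the $u_j$ and $v_j$ gives (1). ∎

**Frontiers.** We next place the letters on the real line. Consider the vectors $(s,t)\in\mathbb R^{\mathcal K}\times\mathbb R^{\mathcal I}$, taken modulo a common translation of all coordinates, with density
$$\frac1Z\prod_{i\in\mathcal I}\lambda_ie^{-\lambda_it_i}\prod_{k\in\mathcal K}\mu_ke^{\mu_ks_k}\;\mathbf 1\{s_k<t_i\text{ whenever }i\sim k\}.\tag{2}$$
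This function is translation invariant. It is integrated by fixing one coordinate at zero, and the choice of this coordinate does not matter. Define
$$T_i=\max_{k\sim i}s_k,\qquad S_k=\min_{i\sim k}t_i,\qquad \Lambda(\tau)=\sum_i\lambda_i\mathbf 1\{T_i\le\tau\},\qquad M(\tau)=\sum_k\mu_k\mathbf 1\{S_k>\tau\}.$$

**Lemma 2.** *The function (2) is a probability density, and*
$$2L+1\ge\mathbb E\int_{\mathbb R}\min(\Lambda(\tau),M(\tau))\,d\tau .$$

*Proof.* Given $(s,t)$, place class-$i$ points at $t_i$ and at the points of a Poisson process of rate $\lambda_i$ on $(t_i,\infty)$. Place class-$k$ points at $s_k$ and at the points of a Poisson process of rate $\mu_k$ on $(-\infty,s_k)$. All these processes are independent.

Let $u=\min_ks_k$ and $v=\max_it_i$. The points in $[u,v]$ spell an admissible word that contains every class, begins with a server letter occurring only once, and ends with a customer letter occurring only once. The Poisson densities on $[u,v]$ contain the factors $e^{-\lambda_i(v-t_i)}$ and $e^{-\mu_k(s_k-u)}$. After multiplication by (2), the density of the configuration is the weight of its word times $e^{-(v-u)}/Z$. Integrating over the gaps between consecutive points leaves the weight divided by $Z$.

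Each such word consists of a server prefix, a core, and a customer suffix. A core omits at least one class on each side, because every class has a neighbor. Read from right to left, the possible prefixes are exactly the outcomes of drawing from $\mu$ until all omitted server classes have appeared. Their weights therefore sum to one, and so do those of the suffixes. Thus each core receives its weight divided by $Z$. By Lemma 1, the total mass is one and the size of the core is distributed as $N$.

Let $A(\tau)$ count the customer points strictly before $\tau$, and $B(\tau)$ the server points strictly after $\tau$. The size of the core equals the number of customer points at which $A<B$. It also equals the number of server points at which $A>B$. At most one customer point has $A=B$.

Fix a server coordinate at zero. Given the server points, the differences $t_i-T_i$ are independent and exponential with rates $\lambda_i$. The customer points then form a Poisson process with intensity $\Lambda$. The Mecke formula and the symmetric argument for servers give
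$$L+1\ge\mathbb E\int\Lambda\,\mathbf 1\{A\le B\}\,d\tau,\qquad L=\mathbb E\int M\,\mathbf 1\{A>B\}\,d\tau .$$
Both integrals are translation invariant, and adding them proves the claim. ∎

### 3.2 Normalization constant

**Theorem 2.** *Every stable FCFM model with density $p=1-q$ satisfies $Z_n\ge q^{n^2}/(q)_n^2$ for all $n\ge1$, and*
$$\pi(\varnothing)\le(q)_\infty .$$

*Proof.* We may assume that $q>0$. Given a core, let $\nu_a$ be the number of server letters after its $a$-th customer letter. This defines a bijection between customer/server patterns of cores and integer partitions $\nu=(\nu_1\ge\nu_2\ge\cdots)$. The size of the core is the number of indices $a$ with $\nu_a\ge a$, which is the side of the Durfee square of $\nu$.

Numbering the servers from the right shows that the cores with pattern $\nu$ have total weight
$$\sigma(\nu)=\mathbb P(x_a\nsim y_b\text{ for all }a\text{ and all }b\le\nu_a),$$
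where the $x_a$ and $y_b$ are independent with laws $\lambda$ and $\mu$. The sum of $q^{|\nu|}$ over all partitions is $1/(q)_\infty$, and the sum over those with Durfee side $n$ is $q^{n^2}/(q)_n^2$. By Lemma 1, it suffices to prove
$$\sigma(\nu)\ge q^{|\nu|}.\tag{3}$$

This is a known case of Sidorenko's inequality [8]. We include an entropy proof in the style of [14]. For a random tuple of classes, let $H$ denote the relative entropy of its law with respect to the corresponding product of copies of $\lambda$ and $\mu$.

Draw $(x_1,y_1)$ from $\lambda\otimes\mu$ conditioned on $x_1\nsim y_1$. Given $x_1$, let $y_2,\dots,y_{\nu_1}$ be independent copies of $y_1$. For $j\ge1$,
$$H(x_1,y_1,\dots,y_j)=H(x_1)+j\big(\ln(1/q)-H(x_1)\big)\le j\ln(1/q).$$
Then draw each $x_a$, $a\ge2$, independently from the conditional law of $x_1$ given $(y_1,\dots,y_{\nu_a})$. By the chain rule, adding $x_a$ increases $H$ by
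$$H(x_1,y_1,\dots,y_{\nu_a})-H(y_1,\dots,y_{\nu_a})\le\nu_a\ln(1/q).$$
The full tuple thus has $H\le|\nu|\ln(1/q)$. It is supported on the event defining $\sigma(\nu)$, so it also has $H\ge\ln(1/\sigma(\nu))$. This proves (3). ∎

### 3.3 Mean number of unmatched items and mean waiting time

Theorem 2 bounds both the numerator and the denominator of $L=\sum_nnZ_n/\sum_nZ_n$ from below, so it does not give the sharp bound on $L$. We use the frontiers instead.

**Theorem 3.** *Every stable FCFM model with density $p\le\frac12$ satisfies*
$$L\ge\frac{\ln2}{p}-11\,p^{-2/3}\ln\frac1p .$$

The constant $\ln 2$ comes from the following deterministic lemma, which is proved in the appendix.

**Lemma 3.** *Let $f_i$ $(i\in\mathcal I)$ and $1-g_k$ $(k\in\mathcal K)$ be distribution functions on $\mathbb R$. Let $r_{ik}$ $(i\sim k)$ be measurable functions such that*
$$0\le r_{ik}\le\lambda_i\mu_kf_ig_k,\tag{4}$$
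$$\sum_{k\sim i}r_{ik}(\tau)\,d\tau\le\lambda_i\,df_i(\tau),\qquad\sum_{i\sim k}r_{ik}(\tau)\,d\tau\le-\mu_k\,dg_k(\tau).\tag{5}$$
*Put $m_0=\sum_{i\sim k}\int r_{ik}$, $\bar\Lambda=\sum_i\lambda_if_i$, and $\bar M=\sum_k\mu_kg_k$. For $\eta>0$ and $\delta=\min(1,1-m_0+2\eta)$, we have*
$$p\int\big(\min(\bar\Lambda,\bar M)-\eta\big)^+d\tau\ge2\ln2-4\delta\ln(e/\delta).$$

We also use two classical inequalities.

- *The FKG inequality* [10]. If a probability density on $\mathbb R^d$ satisfies $\psi(x\vee y)\psi(x\wedge y)\ge\psi(x)\psi(y)$, then increasing events are non-negatively correlated.
- *The Dvoretzky–Kiefer–Wolfowitz inequality* [11]. The uniform distance between a distribution function and its empirical version from $n$ independent samples exceeds $x$ with probability at most $2e^{-2nx^2}$. Its mean is therefore at most $\sqrt{\pi/(2n)}$.

*Proof of Theorem 3.* The idea is to reveal a few frontiers. They almost determine $\Lambda$ and $M$, while the other frontiers satisfy the FKG inequality.

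**Step 1: Conditioning.** Draw $i_1,\dots,i_n$ from $\lambda$ and $k_1,\dots,k_n$ from $\mu$, independently of each other and of $(s,t)$. Call a class *pinned* if it is adjacent to a sampled class, and *free* otherwise. By a union bound,
$$\sum_i\lambda_i\mathbb P(i\text{ is pinned})\le np,\qquad\sum_k\mu_k\mathbb P(k\text{ is pinned})\le np.\tag{6}$$
Fix at zero the coordinate of the first pinned class in some predetermined order. Let $\mathcal F$ be generated by the sample and the pinned coordinates. Using the conditional law given $\mathcal F$, define
$$f_i(\tau)=\mathbb P(T_i\le\tau\mid\mathcal F),\qquad g_k(\tau)=\mathbb P(S_k>\tau\mid\mathcal F),$$
$$r_{ik}(\tau)=\lambda_i\mu_k\,\mathbb P(T_i<\tau<S_k\mid\mathcal F)\,\mathbf 1\{i\text{ and }k\text{ are free}\}.$$

**Step 2: The hypotheses of Lemma 3.** By (2), the conditional density of the free coordinates is the exponential of an affine function on a set closed under coordinatewise maxima and minima. The event $\{T_i<\tau\}$ is decreasing and the event $\{S_k>\tau\}$ is increasing. The FKG inequality gives (4).

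Let $k$ be free and $i\sim k$. Given all other coordinates, the density of $s_k$ at $\tau$ is
$$\mu_ke^{-\mu_k(S_k-\tau)}\mathbf 1\{\tau<S_k\}=\mu_k\,\mathbb P(s_k<\tau<S_k\mid\text{other coordinates}).$$
Multiply by the indicator that $s_\ell<\tau$ for every other neighbor $\ell$ of $i$, and average. This gives
$$\mathbb P(T_i=s_k,\ T_i\in d\tau\mid\mathcal F)=\mu_k\,\mathbb P(T_i<\tau<S_k\mid\mathcal F)\,d\tau.\tag{7}$$
For distinct free classes $k$, the events $\{T_i=s_k\}$ are almost surely disjoint. Summing (7) proves the first inequality in (5), and the second is symmetric.

**Step 3: The total mass.** Let $\bar r_{ik}=\lambda_i\mu_k\mathbb E(S_k-T_i)^+$, which does not depend on the choice of origin. If we fix only $t_i$ at zero and pin nothing else, the computation leading to (7) applies to every $k\sim i$. Integrating it gives $\sum_{k\sim i}\bar r_{ik}=\lambda_i$. Similarly, $\sum_{i\sim k}\bar r_{ik}=\mu_k$. Since the sample is independent of $(s,t)$, (6) yields
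$$\mathbb E(1-m_0)=\sum_{i\sim k}\bar r_{ik}\,\mathbb P(i\text{ or }k\text{ is pinned})\le2np.\tag{8}$$

**Step 4: Concentration.** The functions
$$\Lambda_n(\tau)=\frac1n\sum_{j=1}^n\mathbf 1\{T_{i_j}\le\tau\},\qquad M_n(\tau)=\frac1n\sum_{j=1}^n\mathbf 1\{S_{k_j}>\tau\}$$
are $\mathcal F$-measurable. The variable $\xi=\max(\|\Lambda-\Lambda_n\|_\infty,\|M-M_n\|_\infty)$ does not depend on the origin. Applying the Dvoretzky–Kiefer–Wolfowitz inequality given $(s,t)$ shows that $\mathbb E\xi\le\sqrt{2\pi/n}$.

Put $\eta=2\mathbb E[\xi\mid\mathcal F]+1/(2\sqrt n)$, so that $\eta>0$ and $\mathbb E\eta\le6/\sqrt n$. Since $\bar\Lambda=\mathbb E[\Lambda\mid\mathcal F]$ and $\bar M=\mathbb E[M\mid\mathcal F]$, at each $\tau$ we have
$$\mathbb E[\min(\Lambda,M)\mid\mathcal F]\ge\min(\Lambda_n,M_n)-\mathbb E[\xi\mid\mathcal F]\ge\min(\bar\Lambda,\bar M)-\eta .$$
The left-hand side is also non-negative. Lemmas 2 and 3 and inequality (8) now give
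$$p(2L+1)\ge2\ln2-4\,\mathbb E[\delta\ln(e/\delta)],\qquad\mathbb E\delta\le2np+\frac{12}{\sqrt n}.$$

**Step 5: Choice of $n$.** Take $n=\lceil p^{-2/3}\rceil$, so that $\mathbb E\delta\le16p^{1/3}$. The function $\delta\ln(e/\delta)$ is concave and increasing on $[0,1]$. If $p\le16^{-3}$, we obtain
$$p(2L+1)\ge2\ln2-\tfrac{64}3\,p^{1/3}\ln(1/p),$$
which implies the claim. If $16^{-3}<p\le\frac12$, the claimed lower bound is negative. ∎

### 3.4 Related work

**Earlier results.** The formulas in [1, 2, 7] evaluate one model at a time. Anderson, Ashlagi, Gamarnik, and Kanoria [3] obtained the constant $\ln 2$ for greedy two-way exchange with independent compatibilities. Their argument uses the fact that the chance of finding a partner depends only on the number of waiting items, which fails for a general compatibility graph.

Angel, Holroyd, Hutchcroft, and Levy [4] studied the stable matching of an ordered random bipartite graph, which is the FCFM matching with independent compatibilities. They identified it with the Mallows permutation of Gnedin and Olshanski [9] and noted that a given position is a cut with probability $(q)_\infty$. The benchmark values are thus known. We know of no earlier result showing that they are extremal among compatibility graphs.

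**Methods.** Cores are close to the detailed states in [1, Section 5], whose stationary weights are also products of arrival probabilities. Conditioning on a small random sample to suppress fluctuations is the pinning idea of Montanari [12] and of Raghavendra and Tan [13]. The example in Section 4.2 gives priority to hard-to-match items, as Ashlagi, Burq, Jaillet, and Manshadi [5] do in a different scaling regime.

## 4 Examples

Fix $p\in(0,1)$ and $\varepsilon\in[0,\frac14]$ with $p(1+\varepsilon)^2\le1$. The $m$-th model has $2m$ equally likely classes on each side. On each side, half of the classes are *hard*, with type $u=1-\varepsilon$, and half are *easy*, with type $u=1+\varepsilon$. Classes $i$ and $k$ are joined independently with probability $pu_iu_k$.

In the *limit model*, items have independent types, hard or easy with equal probability. Given the types, each customer–server pair is independently compatible with probability $puu'$, where $u$ and $u'$ are their types.

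We fix a realization of the graphs with the following two properties.

- **(G1)** For every $J$, the joint law of the types and pairwise compatibilities of the first $J$ customers and servers converges to that of the limit model. In particular, the densities tend to $p$.
- **(G2)** For large $m$, each class is adjacent to at least a fraction $p/2$ of the opposite classes.

Both hold almost surely. Each probability in (G1) has a mean within $O(1/m)$ of its limit and changes by $O(m^{-2})$ when one edge changes, so the bounded-differences inequality applies. Property (G2) follows from the Chernoff bound.

Let $\beta_m(h)$ be the probability that $h$ random customers and $h$ random servers include no compatible pair. By (G1), $\limsup_m\beta_m(h)\le(1-p/2)^{h^2}$. We can therefore fix $h_0$ such that, for large $m$,
$$\beta_m(h_0)\le\tfrac12(p/2)^{2h_0}.\tag{9}$$

For large $m$, the stability condition holds. Indeed, suppose that $\lambda(\mathcal A)\ge\mu(\mathcal K(\mathcal A))$ for a non-empty $\mathcal A\subsetneq\mathcal I$. Then $\mathcal B=\mathcal K\setminus\mathcal K(\mathcal A)$ is non-empty. Property (G2) gives $\lambda(\mathcal A)\ge p/2$ and $\mu(\mathcal B)\ge1-\lambda(\mathcal A)\ge\lambda(\mathcal I(\mathcal B))\ge p/2$. No edge joins $\mathcal A$ to $\mathcal B$, which contradicts (9). The graph is also connected, since otherwise summing the stability condition over its components would give $1<1$.

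### 4.1 Sharpness of the bounds

**Proposition 1.** *Let $\varepsilon=0$. Under FCFM, as $m\to\infty$,*
$$\pi(\varnothing)\to(q)_\infty,\qquad L\to L^*(p)=(q)_\infty\sum_{n\ge1}\frac{n\,q^{n^2}}{(q)_n^2}.$$
*Moreover, $\limsup_{p\to0}pL^*(p)\le\ln2$.*

*Proof.* Draw $c_1,\dots,c_j$ independently from $\lambda$. By (G1), the first two moments of $1-\mu(\mathcal K(\{c_1,\dots,c_j\}))$ tend to $q^j$ and $q^{2j}$. This variable therefore tends to $q^j$ in probability, and the same holds for servers. By (G2), each denominator in (1) is at least $p/2$. Writing $Z_n$ as an expectation over independent classes gives $Z_n\to q^{n^2}/(q)_n^2$.

Splitting the items into disjoint groups and using (9), we get
$$Z_n\le(2/p)^{2n}\beta_m(h_0)^{\lfloor n/h_0\rfloor}\le(2/p)^{2h_0}\,2^{-\lfloor n/h_0\rfloor}.$$
Both limits follow by dominated convergence.

In the limiting distribution, the ratio of the masses at $n+1$ and $n$ is $q^{2n+1}/(1-q^{n+1})^2$. If $a>\ln2$ and $n\ge a/p$, this ratio is at most $(e^a-1)^{-2}<1$. Hence $L^*(p)\le a/p+O_a(1)$. ∎

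Theorems 2 and 3, together with Proposition 1 at parameters increasing to $p$, give the following result.

**Corollary 1.** *Over all stable FCFM models with density at most $p\in(0,1)$,*
$$\sup\pi(\varnothing)=\prod_{j\ge1}\big(1-(1-p)^j\big),\qquad\text{and}\qquad\inf L=\frac{\ln2+o(1)}p\quad\text{as }p\to0 .$$

### 4.2 A policy that does better

The *priority rule* is FCFM with one change: an incoming item prefers any compatible hard waiting item to any easy one. Our policy uses this rule during the first $Q$ slots after each visit to the empty state, and then uses FCFM until the system is empty again. It is greedy, in the sense that two compatible items never wait together.

**Theorem 4.** *There is a constant $\gamma<\ln2$ with the following property. For every sufficiently small $p$, some choice of $\varepsilon$, $m$, and $Q$ gives a model of density $p'\le 2p$ that is stable under this policy and satisfies $L\le\gamma/p'$.*

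The proof is in the appendix. The priority rule keeps easy items in the queues, where they capture more arrivals. This gains a term of order $\varepsilon$ in $pL$, whereas heterogeneity costs only $O(\varepsilon^2)$.

Two questions remain open. The error term in Theorem 3 is small only for very small $p$, and we do not know whether $L\ge L^*(p)$ holds for every FCFM model. Also, Remark 1 and Theorem 4 place the best constant over all policies in $[\frac12,\ln2)$, but do not determine it.

## Appendix: Proofs of the results of Sections 3 and 4

Lemma 3 rests on the following weighted entropy inequality.

**Lemma 4.** *Let $(i,k,X)$ be a random triple, where $(i,k)$ takes finitely many values and $X$ is a bounded real variable. Assume that it has bounded joint densities $\rho_{ik}(x)$. Let $\omega$ be a positive probability vector on a finite set of pairs containing all values of $(i,k)$. Put*
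$$f_i(x)=\mathbb P(X\le x\mid i),\qquad g_k(x)=\mathbb P(X>x\mid k),\qquad w(x)=1+e^{-|x|}.$$
*Then*
$$\mathbb E|X|+\mathbb E\Big[w(X)\ln\frac{\rho_{ik}(X)}{\omega_{ik}f_i(X)g_k(X)}\Big]\ge2\ln2 .$$

*Proof.* We compare with the logistic distribution. Let $F(x)=1/(1+e^{-x})$, $G=1-F$, $\varphi=F'=FG$, and $\kappa=2\ln2$. Since $w=1/\max(F,G)$, we have
$$\int w\varphi=\int|x|\varphi=\kappa,\qquad(|x|+w)'=w(F-G).\tag{10}$$
For $a\ge0$ and $b>0$, let $D(a,b)=a\ln(a/b)-a+b\ge0$. For a probability density $\rho$, let $K(\rho)=\int\rho\ln(\rho/\varphi)=\int D(\rho,\varphi)$. Write $\rho_i$ and $\rho_k$ for the conditional densities of $X$ given $i$ and given $k$, and put $\bar K=\frac12\mathbb E[K(\rho_i)+K(\rho_k)]$.

Inside expectations, functions of $x$ are evaluated at $X$. All terms below are finite, by the boundedness assumptions and because $f_i(X)$ and $g_k(X)$ are uniform on $[0,1]$.

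**Step 1: We show that**
$$\mathbb E\Big[w\ln\frac{\rho_{ik}}{\omega_{ik}\varphi}\Big]\ge\mathbb Ew-\kappa+\bar K.\tag{11}$$
Let $c_i=\kappa^{-1}\int w\rho_i$ and $a_i=\rho_i/c_i$, and define $a_k$ likewise. Then $\int wa_i=\int wa_k=\kappa$. The inequalities $\ln y\ge1-1/y$ and $\sqrt{a_ia_k}\le(a_i+a_k)/2$ give
$$\mathbb E\Big[w\ln\frac{\rho_{ik}}{\omega_{ik}\sqrt{a_ia_k}}\Big]\ge\mathbb Ew-\sum_{i,k}\omega_{ik}\int w\sqrt{a_ia_k}\ge\mathbb Ew-\kappa .$$
By the choice of $c_i$ and because $w\ge1$,
$$\int w\rho_i\ln\frac{a_i}\varphi=\int wD(\rho_i,c_i\varphi)\ge\int D(\rho_i,c_i\varphi)=K(\rho_i)+c_i-1-\ln c_i\ge K(\rho_i).$$
The same holds for $k$. Adding half of each averaged inequality to the previous display gives (11).

**Step 2: For a density $\rho$ with distribution function $f$, and for $x>0$, we show that**
$$\Delta:=D(f(x),F(x))-D(f(-x),F(-x))\le\tfrac12K(\rho).\tag{12}$$
Let $a,b,c$ be the masses of $(-\infty,-x]$, $(-x,x]$, and $(x,\infty)$ under $\rho$. Under $\varphi$, these masses are $v$, $1-2v$, and $v$, where $v=F(-x)<\frac12$. Thus $\Delta=D(1-c,1-v)-D(a,v)$. The log-sum inequality gives
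$$\Delta\le D(b,1-2v),\qquad D(b,1-2v)+D(c,v)\le K(\rho).$$
It therefore suffices to prove that $\Delta\le D(c,v)$.

The function $\psi(c)=D(c,v)-D(1-c,1-v)$ vanishes at $v$ and has derivative $\ln\frac{c(1-c)}{v(1-v)}$. It is thus non-negative on $[0,1-v]$, which settles the case $c\le1-v$.

If $c>1-v$, then $a\le1-c<v$, so that $D(c,v)-\Delta\ge\psi(c)+D(1-c,v)$. The right-hand side is non-negative at $c=1-v$, and its derivative beyond that point is $\ln\frac c{1-v}>0$. This proves (12).

**Step 3: Integration by parts.** We have $\frac d{dx}D(f_i,F)=\rho_i\ln(f_i/F)-G(f_i-F)$, and $D(f_i,F)$ vanishes at $\pm\infty$. Hence
$$\int w\rho_i\ln\frac{f_i}F=-\int w'D(f_i,F)+\int wG(f_i-F).$$
The first term on the right equals $\int_0^\infty e^{-x}\Delta(x)\,dx$, with $\Delta$ defined from $f_i$. By (12), it is at most $K(\rho_i)/2$. By reflection,
$$\int w\rho_k\ln\frac{g_k}G\le\tfrac12K(\rho_k)+\int wF(g_k-G).$$
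Let $F_X$ be the distribution function of $X$. Averaged over the classes, $f_i$ becomes $F_X$ and $g_k$ becomes $1-F_X$. Using (10) and integrating by parts once more, we obtain
$$\mathbb E\Big[w\ln\frac{f_ig_k}\varphi\Big]\le\bar K-\int(|x|+w)'(F_X-F)=\bar K+\mathbb E|X|+\mathbb Ew-2\kappa .$$
Subtracting this from (11) proves the lemma. ∎

*Proof of Lemma 3.* If $\delta=1$, the right-hand side is negative, so assume that $\delta<1$. Let $R=\sum_{i\sim k}r_{ik}$, and choose a bounded interval $[\tau_1,\tau_2]$ that leaves out $R$-mass $\eta$ on each side. By (5), for $\tau$ in this interval,
$$\bar\Lambda(\tau)\ge\eta+\int_{\tau_1}^\tau R,\qquad\bar M(\tau)\ge\eta+\int_\tau^{\tau_2}R .$$
Now set every $r_{ik}$ to zero outside the interval. This preserves (4) and (5) and leaves total mass $m=1-\delta$. Translate so that $0$ is a median of the remaining mass. Let $(i,k,X)$ have joint densities $\rho_{ik}(x)=r_{ik}(x/p)/(mp)$. Then
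$$p\int\big(\min(\bar\Lambda,\bar M)-\eta\big)^+d\tau\ge p\int_{\tau_1}^{\tau_2}|\tau|R(\tau)\,d\tau=m\,\mathbb E|X|.\tag{13}$$

Let $m_i=\lambda_i^{-1}\sum_k\int r_{ik}$ and $\delta_i=1-m_i$, so that $\sum_i\lambda_i\delta_i=\delta$. For $m_i>0$, let $\tilde f_i(x)=\mathbb P(X\le x\mid i)$. Integrating (5) over $(x/p,\infty)$ gives $f_i(x/p)\le m_i\tilde f_i(x)+\delta_i$. With the analogous notation for servers, $g_k(x/p)\le m_k\tilde g_k(x)+\delta_k$.

Take $\omega_{ik}=\lambda_i\mu_k/p$ for $i\sim k$. By (4),
$$\ln\frac{\rho_{ik}}{\omega_{ik}\tilde f_i\tilde g_k}\le\ln\frac1m+\ln\Big(m_i+\frac{\delta_i}{\tilde f_i}\Big)+\ln\Big(m_k+\frac{\delta_k}{\tilde g_k}\Big),$$
and the three terms on the right are non-negative. Class $i$ has probability $\lambda_im_i/m$, and $\tilde f_i(X)$ is uniform given $i$. The mean of the second term is therefore
$$\sum_i\frac{\lambda_im_i}m\int_0^1\ln\Big(m_i+\frac{\delta_i}u\Big)du=\frac1m\sum_i\lambda_i\delta_i\ln\frac1{\delta_i}\le\frac\delta m\ln\frac1\delta,$$
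by concavity. The third term satisfies the same bound. Since $w\le2$, Lemma 4 gives
$$m\,\mathbb E|X|\ge2m\ln2-2m\ln\frac1m-4\delta\ln\frac1\delta\ge2\ln2-4\delta\ln\frac e\delta .$$
The last step uses $m\ln(1/m)\le\delta$ and $2\ln2+2\le4$. The result follows from (13). ∎

*Proof of Theorem 4.* We first analyze the priority rule in the limit model and then pass to finite graphs.

**Step 1: The limit model.** Under the priority rule, the numbers $N_{\mathcal I}$ and $N_{\mathcal K}$ of hard waiting customers and servers, together with the queue length $N$, form a Markov chain. The length increases by one with probability at most $(1-p/2)^{2N}$, and decreases by one with probability at least $(1-(1-p/2)^N)^2$. For $pN\ge4$, these bounds are below $0.02$ and above $0.7$, respectively.

The return time to the empty state therefore has an exponential tail. Moreover, in the stationary regime, $(N-4/p)^+$ has a geometric tail, uniformly in $p$.

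Fix $\varepsilon$ and let $p\to0$. The stationary laws of $(x,y,z)=p(N_{\mathcal I},N_{\mathcal K},N)$ are tight and uniformly integrable. Let $\theta$ be any weak limit; it is supported on $0\le x,y\le z\le4$. Put
$$\Psi(a)=\tfrac12\big(e^{-(1-\varepsilon)a}+e^{-(1+\varepsilon)a}\big),\qquad a=(1+\varepsilon)z-2\varepsilon x,\qquad b=(1+\varepsilon)z-2\varepsilon y .$$
In the limit, an incoming server finds no waiting partner with probability $\Psi(a)$, and an incoming customer finds none with probability $\Psi(b)$. The drifts of $N$ and $N_{\mathcal I}$ thus converge, uniformly on compact sets, to
$$v_z=\Psi(a)+\Psi(b)-1,\qquad v_x=\tfrac12e^{-(1-\varepsilon)b}-1+\Psi((1-\varepsilon)x).$$

Let $\chi$ be smooth and compactly supported. Applying stationarity to an antiderivative of $\chi$, dividing by $p$, and passing to the limit gives $\int\chi(z)v_z\,d\theta=\int\chi(x)v_x\,d\theta=0$. Consequently, a coordinate almost surely avoids any open half-line on which its drift has, $\theta$-almost surely, a fixed strict sign.

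We use this fact three times. Let $\ell=\Psi^{-1}(\frac12)=\ln2+O(\varepsilon^2)$.

1. Since $a$ and $b$ lie in $[(1-\varepsilon)z,(1+\varepsilon)z]$, we have $\ell/(1+\varepsilon)\le z\le\ell/(1-\varepsilon)$ almost surely.
2. It follows that $v_x=e^{-x}-\frac34+O(\varepsilon)$. Hence $x\le\ln\frac43+O(\varepsilon)$ almost surely, and the same holds for $y$.
3. Thus $\min(a,b)\ge(1+\varepsilon)z-2\varepsilon\ln\frac43-O(\varepsilon^2)$. Since $v_z<0$ when $\min(a,b)>\ell$, almost surely
$$z\le\frac{\ln2+2\varepsilon\ln\frac43}{1+\varepsilon}+O(\varepsilon^2)=\ln2-\varepsilon\ln\tfrac98+O(\varepsilon^2).$$

The implied constants are absolute. We can therefore fix $\varepsilon>0$ and $\gamma<\ln2$ such that the mean queue length $L^\infty$ of the limit model satisfies $pL^\infty<\gamma$ for all sufficiently small $p$. Fix such a $p$.

**Step 2: Emptying a finite model.** Define the *cost* of a time interval as the sum of the queue lengths over its slots. We claim that, for large $m$, FCFM empties the $m$-th model from any state of length $N\ge1$ at expected cost at most $CN^2$, where $C$ does not depend on $m$.

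Consider a block of $J$ slots that starts with $N>J$, and call the items initially present *old*. By (G2), the number of old items removed on each side stochastically dominates a binomial variable with parameters $J$ and $p/2$. The smaller of these two numbers therefore has mean at least $Jp/2-\sqrt J$.

The new items that remain after the block include no compatible pair. With $h=\lceil\sqrt J\rceil$, the probability that at least $h$ remain on both sides is at most $J^{2h}\beta_m(h)$. This is at most $1/J$ if we take first $J$ and then $m$ large. Since both queues have the same length, the expected change in $N$ is at most
$$-Jp/2+\sqrt J+h+1\le-1$$
for a suitable fixed $J$.

If instead $1\le N\le J$, the system empties during the block with probability at least $(p/2)^{2J}$, and we stop when it does. For a large constant $C_0$, the function $V=N^2+J^2N+C_0\mathbf 1\{N>0\}$ thus has expected change at most $-2N$ per block in both cases. A block costs at most $J(J+1)N$, and summing over blocks proves the claim.

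**Step 3: Conclusion.** Let $\Theta$ be the return time to the empty state under our policy in the $m$-th model. Let $W_Q$ be the cost of the first $\min(\Theta,Q)$ slots. Step 2 shows that $\mathbb E\Theta<\infty$, so the system is stable. By the renewal–reward theorem,
$$L\le\frac{\mathbb EW_Q+CQ^2\,\mathbb P(\Theta>Q)}{\mathbb E\min(\Theta,Q)} .$$
By (G1), the right-hand side converges as $m\to\infty$ to its counterpart in the limit model. That counterpart tends to $L^\infty$ as $Q\to\infty$, because the return time has an exponential tail there. The density $p'$ of the $m$-th model tends to $p$. Taking first $Q$ and then $m$ large gives $p'\le2p$ and $p'L<\gamma$. ∎
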